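# Limits of firing rate estimation from instantaneous interspike intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing rate is the basic descriptor of neuronal activity, and it usually changes in time. Kostal and Kovacova recently proposed to estimate it at time $t$ from the lengths of the interspike intervals that contain $t$ in $n$ independent trials. We determine how accurate any estimator based on these lengths can be. We assume that the rate is bounded away from zero and infinity, that it has Hölder smoothness $\beta\ge1$, and that the firing model is otherwise known. The minimax root mean square error is of order $n^{-\beta/(2\beta+2)}$ for the Poisson neuron. For time-rescaled renewal neurons with coefficient of variation $C_V$, its order is $n^{-\beta/(2\beta+1+1/C_V^2)}$ (gamma), $\exp(-\beta\sqrt{2\log(1+C_V^2)\log n})$ (lognormal) and $(\log n)^{-\beta}$ (inverse Gaussian). For the Poisson neuron with refractory period $\tau$, firing below saturation, the order is at least $n^{-\beta/(2\beta+2)}+\tau^\beta$, and this is attained for $\beta\le3$. If $\tau>0$, no estimator of this kind is consistent for all smooth rates.

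## 1. Introduction

Under the rate coding hypothesis, a neuron represents its input by the expected number of spikes per unit time. Spike timing varies between repetitions of an experiment, so the time course of this quantity must be estimated. The standard approach pools the trials and smooths the spikes with a kernel (Shimazaki and Shinomoto, 2010).

An alternative uses the reciprocal of the interspike interval (ISI). For stationary renewal firing, Kostal et al. (2018) showed that the reciprocal of the *instantaneous* ISI, the one containing a fixed observation time, has mean equal to the firing rate. This is a form of length-biased sampling (Cox, 1969). Kostal and Kovacova (2025), henceforth KK, derived explicit estimators from the instantaneous ISIs of several trials. They considered five firing models and obtained unbiased, asymptotically efficient estimators for the Poisson and gamma neurons. Their analysis assumes a constant rate. Their main intended application is to time-varying rates, which they examined by simulation.

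The theoretical limits are better understood when the spike times are retained. In a model with refractoriness, Chan and Loh (2007) showed that a $\beta$-smooth free firing rate can be estimated with $L^1$ error $n^{-\beta/(2\beta+1)}$ up to a logarithmic factor, and not faster. Jorgensen and Johnson (2026) give parametric efficiency bounds for detectors with dead time. The moments of the related Delaunay intensity estimator are also known (van Lieshout, 2009). To our knowledge, no published work determines what the instantaneous ISIs can reveal about a time-varying rate.

The goal of this paper is to answer that question for the five models of KK, for bounded positive rates of smoothness $\beta\ge1$. We show that: i) the best worst-case error is of larger order than that of kernel smoothing in every model, ii) it decays more slowly than any power of $n$ for lognormal and inverse Gaussian ISIs, and iii) it does not tend to zero in the presence of a refractory period. The main tools are two constructions of non-constant rates. In the first, the instantaneous ISI has exactly its steady-state distribution except on very short intervals. In the second, which uses refractoriness, the two distributions coincide entirely.

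The paper is organized as follows. Section 2 introduces the models and the testing inequality that replaces the Cramér–Rao bound. Section 3 states the results, proves the lower bounds and constructs the estimators. Section 4 discusses consequences and limitations.

## 2. Methods

### 2.1. Time-varying firing rate

The firing rate $\lambda(t)$ is the density of the expected spike count, and $\Lambda(t)=\int_0^t\lambda$. Fix $\beta\ge1$, $L>0$ and $0<\lambda_-<\lambda_+$, and let $k=\lceil\beta\rceil-1$. The class $\mathcal H$ consists of the $k$ times differentiable functions $\lambda:\mathbb R\to[\lambda_-,\lambda_+]$ with

$$|\lambda^{(k)}(s)-\lambda^{(k)}(t)|\le L|s-t|^{\beta-k}.$$

By the standard interpolation inequalities, these functions are uniformly Lipschitz and their derivatives up to order $k$ are uniformly bounded. We choose the time unit so that $\lambda_-<1<\lambda_+$.

If $\zeta$ and its derivatives up to order $k+1$ are bounded, then

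$$1+c_0h^\beta\zeta(\cdot/h)\in\mathcal H\qquad\text{for all }0<h\le1, \tag{1}$$

provided $c_0$ is small enough in terms of those bounds. Indeed, the increment of the $k$-th derivative is at most $Cc_0h^{\beta-k}\min(1,|s-t|/h)$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\mathcal H$ and on the model parameter $C_V$ or $\tau_0$ introduced below.

### 2.2. Models of neuronal firing

We describe each model by the intensity $p(s,s')$ of pairs of consecutive spikes at times $s<s'$.

#### 2.2.1. Time-rescaled renewal neurons

Take a stationary renewal process whose ISIs have mean one, probability density function (pdf) $f$ and distribution function $F$. Mapping its spikes by $\Lambda^{-1}$ gives a spike train with rate $\lambda$ (Berman, 1981; Barbieri et al., 2001), for which

$$p(s,s')=\lambda(s)\lambda(s')f\big(\Lambda(s')-\Lambda(s)\big). \tag{2}$$

Let $\kappa=C_V^{-2}$ and $\sigma^2=\log(1+C_V^2)$. Up to additive constants, $\ell=\log f$ is

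$$\ell(y)=\begin{cases}(\kappa-1)\log y-\kappa y&\text{(gamma)},\\ -\tfrac32\log y-(\log y)^2/(2\sigma^2)&\text{(lognormal)},\\ -\tfrac32\log y-\kappa(y+1/y)/2&\text{(inverse Gaussian)}.\end{cases} \tag{3}$$

The gamma model with $\kappa=1$ is the Poisson neuron.

#### 2.2.2. Poisson neuron with a refractory period

This neuron fires with conditional intensity $a(t)$ if its last spike is older than $\tau$, and is silent otherwise. The firing rate and the probability $D(t)$ of being non-refractory satisfy (Deger et al., 2010, Eqs. (4) and (7))

$$\lambda(t)=a(t)D(t),\qquad D(t)=1-\int_{t-\tau}^t\lambda. \tag{4}$$

We assume $0\le\tau\le\tau_0$ for a fixed $\tau_0<1/\lambda_+$, so that $D$ is bounded away from zero. We prescribe $\lambda\in\mathcal H$ and set $a=\lambda/D$. With $A(t)=\int_0^ta$,

$$p(s,s')=\lambda(s)\,a(s')\,e^{A(s+\tau)-A(s')}\,\mathbf 1\{s'-s>\tau\}. \tag{5}$$

The consistency relation $\int p(s,s')\,ds=\lambda(s')$ follows from $(De^A)'=\lambda(\cdot-\tau)e^A$. For $\lambda\equiv1$ we have $a\equiv a_0=1/(1-\tau)$, and $p(s,s+z)$ equals $p_0(z)=a_0e^{-a_0(z-\tau)}$ for $z>\tau$. The case $\tau=0$ is again the Poisson neuron.

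### 2.3. Instantaneous interspike intervals and estimators

Let $Z(t)$ be the length of the ISI containing $t$, so that $1/Z(t)$ is the instantaneous rate. Its pdf is

$$g(z)=\int_{t-z}^tp(s,s+z)\,ds. \tag{6}$$

For $t=0$ we write $g_\lambda$ for the pdf and $G_\lambda$ for the distribution function. A numerical subscript denotes a constant rate. For the renewal models, Eqs. (2) and (6) give

$$g_\lambda(z)=z\int_0^1\lambda(-zw)\lambda(z-zw)f(zm)\,dw,\qquad m=\int_{-w}^{1-w}\lambda(zs)\,ds. \tag{7}$$

An *instantaneous estimator* $\hat\lambda(t)$ is any measurable function of $t$ and of the values $Z_1(t),\dots,Z_n(t)$ in $n$ independent trials. It may depend on $\mathcal H$, on the model, and on $C_V$ or $\tau$. The estimators in Eqs. (28), (42), (49) and (55) of KK are of this form. The best worst-case error is

$$r_n=\inf_{\hat\lambda}\sup_{\lambda\in\mathcal H}\Big(E\big[\hat\lambda(0)-\lambda(0)\big]^2\Big)^{1/2}.$$

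By translation invariance, the choice $t=0$ is immaterial.

### 2.4. Kernel-based estimation

For comparison, smooth the pooled spikes with a bounded, compactly supported kernel of bandwidth $h\le1$ whose moments of orders $1,\dots,k$ vanish. The bias is $O(h^\beta)$. In all five models the spike count in a window of length $O(h)$ has second moment $O(h)$, so the variance is $O(1/(nh))$. Balancing the two gives the classical root mean square error

$$O\big(n^{-\beta/(2\beta+1)}\big). \tag{8}$$

### 2.5. Two-point bound

Suppose that two rates $\lambda,\tilde\lambda$ give pdfs $g,\tilde g$ of $Z(t)$ satisfying at least one of

$$\frac12\int|\tilde g-g|\le\frac1{2n},\qquad \chi^2:=\int\frac{(\tilde g-g)^2}{g}\le\frac1{2n}. \tag{9}$$

Then the laws of the two samples are within total variation distance $1/2$, by subadditivity or by Pinsker's inequality. Le Cam's argument (Tsybakov, 2009, Ch. 2) shows that every instantaneous estimator satisfies

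$$E_\lambda\big[\hat\lambda(t)-\lambda(t)\big]^2+E_{\tilde\lambda}\big[\hat\lambda(t)-\tilde\lambda(t)\big]^2\ge\tfrac14\big[\tilde\lambda(t)-\lambda(t)\big]^2. \tag{10}$$

## 3. Results

**Theorem 1.** *Let $\beta\ge1$. For the models of Section 2.2 and all sufficiently large $n$, we have $c\rho_n\le r_n\le C\rho_n$, with $\rho_n$ as follows.*

| Model | $\rho_n$ |
|---|---|
| Poisson | $n^{-\beta/(2\beta+2)}$ |
| Gamma | $n^{-\beta/(2\beta+1+\kappa)}$ |
| Lognormal | $\exp(-\beta\sigma\sqrt{2\log n})$ |
| Inverse Gaussian | $(\log n)^{-\beta}$ |
| Poisson with refractory period, $\beta\le3$ | $n^{-\beta/(2\beta+2)}+\tau^\beta$ |

*The last row holds uniformly in $0\le\tau\le\tau_0$. For $\beta>3$ its lower bound remains valid, and its upper bound holds with $\tau^3$ in place of $\tau^\beta$.*

KK compare estimators by the mean integrated square error (MISE) in the refractory model. A pointwise lower bound does not imply one for the MISE, because the least favorable rate depends on $t$. We therefore also prove the following.

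**Theorem 2.** *Let $\beta\ge1$. For the Poisson neuron with refractory period $0\le\tau\le\tau_0$, every instantaneous estimator satisfies*

$$\sup_{\lambda\in\mathcal H}E\int_0^1\big[\hat\lambda(t)-\lambda(t)\big]^2dt\ge c\big(n^{-\beta/(\beta+1)}+\tau^{2\beta+1}\big).$$

*For $\tau=0$ this order is attained.*

### 3.1. Lower bounds

Fix a smooth function $\psi$ with compact support in $(-\frac12,\frac12)$ such that $\psi(0)=1$, $|\psi|\le1$ and $\int\psi=0$.

#### 3.1.1. Poisson neuron

The argument in this subsection covers all $0\le\tau\le\tau_0$. Put $h=n^{-1/(2\beta+2)}$, $\varepsilon=c_0h^\beta$ and

$$\lambda_\omega(t)=1+\varepsilon\sum_{j=0}^{\lceil1/h\rceil}\omega_j\,\psi(t/h-j),\qquad\omega_j\in\{0,1\}.$$

For small $c_0$ these rates lie in $\mathcal H$ by Eq. (1). Take two of them, $\lambda$ and $\tilde\lambda=\lambda+\delta$, where $\delta=\varepsilon\psi(\cdot/h-j)$. Let $J$ be the interval of length $h$ centered at $jh$, and fix $t\in J$. We compare the two pdfs of $Z(t)$.

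Since $\int\delta=0$, the difference $\tilde D-D$ vanishes outside $J\cup(J+\tau)$, and it is $O(\varepsilon h)$ everywhere. Hence $\int|\tilde a-a|=O(\varepsilon h)$. Moreover $\tilde\lambda=\lambda(1+\delta)$, because $\lambda=1$ on $J$. Eq. (5) now gives

$$\tilde p(s,s')=p(s,s')\,[1+\delta(s)][1+\delta(s')]\,[1+O(\varepsilon h)]. \tag{11}$$

Since $\lambda=1+O(\varepsilon)$ and $a=a_0+O(\varepsilon)$, we also have

$$p(s,s+z)=p_0(z)\,e^{O(\varepsilon(1+z))},\qquad z>\tau. \tag{12}$$

Lengths $z\le h$ have probability $O(h^2)$, and there $\tilde g=g\,(1+O(\varepsilon))$. They contribute $O(\varepsilon^2h^2)$ to $\chi^2$.

For $z>\max(h,\tau)$ we have $\delta(s)\delta(s+z)=0$ and

$$\int_{t-z}^t[\delta(s)+\delta(s+z)]\,ds=\int_{t-z}^{t+z}\delta=0.$$

Eqs. (6) and (11) therefore yield

$$\tilde g(z)=[1+O(\varepsilon h)]\Big(g(z)+\int_{t-z}^t[\delta(s)+\delta(s+z)]\,[p(s,s+z)-p_0(z)]\,ds\Big).$$

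By Eq. (12), the last integral is at most $C\varepsilon^2h(1+z)e^{C\varepsilon z}p_0(z)$ in absolute value, while $g(z)\ge cze^{-C\varepsilon z}p_0(z)$. As $p_0(z)\le Ce^{-z}$, we obtain for small $c_0$

$$\chi^2\le C\varepsilon^2h^2+C\varepsilon^4h^2\int_h^\infty\frac{(1+z)^2e^{-z/2}}{z}\,dz\le C\varepsilon^2h^2=\frac{Cc_0^2}{n}.$$

The second inequality uses the boundedness of $\varepsilon^2\log(e/h)$. Thus Eq. (10) applies at every $t\in J$ once $c_0$ is small. Taking $j=0$ and $t=0$ gives

$$r_n\ge cn^{-\beta/(2\beta+2)}. \tag{13}$$

Next, average the risk over uniformly distributed $\omega$, as in Assouad's method. For $t\in J$, pairing the vectors that differ only in $\omega_j$ shows that the averaged risk is at least $\varepsilon^2\psi^2(t/h-j)/8$. The interval $[0,1]$ contains $\lfloor1/h\rfloor\ge1/(2h)$ periods of this bound. Hence the averaged MISE is at least $c\varepsilon^2$, which gives the first term in Theorem 2.

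#### 3.1.2. Gamma, lognormal and inverse Gaussian distributions of ISIs

A local bump in the rate also changes the distribution of long ISIs slightly. When short ISIs are rare, this side effect can reveal the bump. We remove it exactly by adjusting the rate at later times.

**Proposition 1.** *For each model in Eq. (3) and all sufficiently small $c_0>0$, the following holds. For every $0<h\le1/3$, with $\varepsilon=c_0h^\beta$, there is $\lambda\in\mathcal H$ such that $\lambda(0)=1+\varepsilon$, $\sup|\lambda-1|\le C\varepsilon$, and*

$$G_\lambda(z)=G_1(z)\qquad\text{for all }z\ge3h. \tag{14}$$

*Proof.* We reduce Eq. (14) to a nonlinear Volterra equation and solve it by contraction.

*Step 1: reduction.* Integration of Eq. (2) gives

$$G_\lambda(z)=\int_{-z}^0\lambda(s)\big[F(\Lambda(s+z)-\Lambda(s))-F(-\Lambda(s))\big]ds.$$

In particular, $G_1(z)=zF(z)-\int_0^zF$. If $\Lambda(-z)=-z$, then $\int_{-z}^0\lambda=z$ and $\int_{-z}^0\lambda(s)F(-\Lambda(s))\,ds=\int_0^zF$. For such $z$,

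$$G_\lambda(z)-G_1(z)=\int_{-z}^0\lambda(s)\big[F(\Lambda(s+z)-\Lambda(s))-F(z)\big]ds. \tag{15}$$

Fix a smooth $b_0$ supported in $[-1,1]$ with $b_0(0)=0$, $b_0'(0)=1$ and $\int_{-1}^0b_0=\int_0^1b_0=0$. We seek

$$\Lambda(t)=t+\varepsilon h\,b(t/h),\qquad b=b_0\text{ on }(-\infty,2].$$

Let $\gamma$ be smooth, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For $0\le y\le x$ and $|\xi|\le\|b_0\|_\infty+1$, put $w=\xi-b_0(y-x)$ and define

$$K(x,y,\xi)=\gamma(x)\Big\{\varepsilon b_0'(y-x)\,w+[1+\varepsilon b_0'(y-x)]\,Q(x,w)\Big\},$$

$$Q(x,w)=\int_0^w\Big[\frac{f(h(x+\varepsilon v))}{f(hx)}-1\Big]dv.$$

Here $Q$ is needed only for $x\ge2$ and bounded $v$. We take $c_0$ so small that $|\varepsilon v|\le1$.

Substitute $z=hx$ and $s=h(y-x)$ in Eq. (15), and use

$$F(hx+\varepsilon hw)-F(hx)=\varepsilon hf(hx)\,[w+Q(x,w)].$$

Since $b_0$ integrates to zero on each half-line, we get for $x\ge3$

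$$G_\lambda(hx)-G_1(hx)=\varepsilon h^2f(hx)\int_0^x\big[b(y)-b_0(y)+K(x,y,b(y))\big]dy. \tag{16}$$

The integral in Eq. (16) is defined for all $x\ge0$ and vanishes at $x=0$. It vanishes identically if its derivative does, that is, if

$$b(x)=b_0(x)-K(x,x,b(x))-\int_0^x\partial_1K(x,y,b(y))\,dy,\qquad x\ge0, \tag{17}$$

where $\partial_1$ differentiates in the first argument.

*Step 2: bounds on $K$.* Let $B(h)$ equal $1$, $\log(1/h)$ or $1/h$ for the gamma, lognormal or inverse Gaussian model, respectively. By Eq. (3), the function $\ell_h(x)=\ell(hx)$ satisfies, for $x\ge1$,

$$|\ell_h'(x)|\le CB(h),\qquad|\ell_h^{(j)}(x)|\le C_jB(h)/x\quad(j\ge2).$$

Because $\beta\ge1$, we have $\varepsilon B(h)\le c_0$. Thus $\ell_h(x+\varepsilon v)-\ell_h(x)$ and its partial derivatives of any fixed order are $O(c_0)$. Those involving at least one differentiation in $x$ are $O(c_0/x)$. The same two statements follow for the integrand of $Q$, and hence for $Q$.

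Therefore $K$ and its partial derivatives of any fixed order are $O(c_0)$. The operator $\partial_1$ must act on the first argument of $Q$, on $\gamma$, or on a function of $y-x$ supported in $[-1,1]$. Every derivative of $K$ containing $\partial_1$ is consequently

$$O\big(c_0\,[\,x^{-1}+\mathbf 1\{x-y\le1\}\,]\big). \tag{18}$$

The integral of this bound over $0\le y\le x$ is $O(c_0)$, uniformly in $x$ and $h$.

*Step 3: solution.* Consider the continuous functions $b$ on $[0,\infty)$ with $\|b-b_0\|_\infty\le1$. By Step 2, the right side of Eq. (17) lies within $Cc_0$ of $b_0$ and is $Cc_0$-Lipschitz in $b$ for the supremum norm. If $Cc_0\le1/2$, the contraction principle gives a solution. It equals $b_0$ on $[0,2]$, where $K$ vanishes.

It remains to prove smoothness. For $j\ge1$, the functions $I_j(x)=\int_0^x\partial_1^jK(x,y,b(y))\,dy$ are bounded by Eq. (18). They satisfy

$$I_j'(x)=(\partial_1^jK)(x,x,b(x))+I_{j+1}(x),\qquad b(x)+K(x,x,b(x))=b_0(x)-I_1(x).$$

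Suppose $b$ has bounded continuous derivatives up to order $i\ge0$. Repeated use of the first identity shows that $I_1$ has bounded continuous derivatives up to order $i+1$. Since $|\partial_\xi K|\le1/2$, the second identity and the implicit function theorem give the same for $b$.

By induction, the derivatives of $b$ up to order $k+2$ are bounded, uniformly in $h$ and in small $c_0$. By Eq. (1), $\lambda=1+\varepsilon b'(\cdot/h)$ belongs to $\mathcal H$, and it has all the stated properties. ∎

We now apply Eq. (10) to this rate and the constant rate $1$. By Eq. (14), the two distributions of $Z(0)$ agree above $3h$ and have equal mass below it. Their total variation distance is thus at most $G_1(3h)$.

- **Gamma.** Eq. (7) gives $g_\lambda/g_1=1+O(\varepsilon)$ on $(0,3h]$, so $\chi^2\le C\varepsilon^2h^{\kappa+1}$. Take $h=n^{-1/(2\beta+1+\kappa)}$.
- **Lognormal.** Under the constant rate, $\log Z(0)$ is normal with mean $\sigma^2/2$ and variance $\sigma^2$. Hence $G_1(z)\le\frac12e^{-(\log z)^2/(2\sigma^2)}$ for $z\le1$. Take $3h=e^{-\sigma\sqrt{2\log n}}$.
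- **Inverse Gaussian.** Here $G_1(z)\le Ce^{-\kappa/(2z)}$ for $z\le1$. Take $3h=\kappa/(4\log n)$.

In each case one of the conditions in Eq. (9) holds for large $n$ and small $c_0$. Therefore $r_n\ge ch^\beta$, as claimed in Theorem 1.

#### 3.1.3. Poisson neuron with a refractory period

With a refractory period, the spikes in a window of length $\tau$ can be redistributed without any effect on the distribution of the instantaneous ISI in that window.

**Proposition 2.** *Let $0<\tau<1$ and let $J$ be an open interval of length $\tau$. Let $\varphi$ be a bounded measurable function vanishing outside $J$, with $\inf\varphi>-1$ and $\int\varphi=0$. There is a Poisson neuron with refractory period $\tau$ whose rate equals $1+\varphi$ on $J$, and for which $Z(t)$ has pdf $g_1$ at every $t\in J$. Its rate on the whole line is*

$$\lambda(t)=1+\varphi(t)+\int\varphi(s)\,u(|t-s|)\,ds, \tag{19}$$

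*where $u$ is the renewal density of the stationary unit-rate neuron.*

*Proof.* We reweight the law of the stationary spike train $\{S_i\}$ by

$$M=\prod_i[1+\varphi(S_i)]=1+\sum_i\varphi(S_i).$$

This is the usual way to impose an external field on a system of hard rods (Percus, 1976). The two expressions agree because $J$ contains at most one spike. Since $M>0$ and $EM=1$, the result is a probability law. The stationary process has second factorial moment density $u(|t-s|)$, which gives Eq. (19). Here $0\le u\le a_0$, and $u=0$ on $[0,\tau)$, so $\lambda=1+\varphi$ on $J$.

The new process belongs to the same model. Let $M_+(s')$ be the stationary expectation of the product of the factors of all later spikes, given a spike at $s'$. Given the past up to a spike at $s$, Bayes' formula shows that the next spike has pdf proportional to

$$q(s')\,\mathbf 1\{s'>s+\tau\},\qquad q(s')=e^{-a_0s'}[1+\varphi(s')]\,M_+(s').$$

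After the refractory period, its hazard is $a(s')=q(s')/\int_{s'}^\infty q$. This function is bounded, positive and independent of the past, as required.

Finally, let $t\in J$. Any spike in $J$ is an endpoint of the ISI $(s,s+z)$ containing $t$. Thus $M=1+\varphi(s)+\varphi(s+z)$, and for $z>\tau$ the new pdf of $Z(t)$ is

$$p_0(z)\int_{t-z}^t[1+\varphi(s)+\varphi(s+z)]\,ds=p_0(z)\Big(z+\int_{t-z}^{t+z}\varphi\Big)=z\,p_0(z)=g_1(z).$$

Both pdfs vanish for $z<\tau$. ∎

Take $\varphi=c_0\tau^\beta\psi(\cdot/\tau)$. Then $\lambda=1+c_0\tau^\beta\zeta(\cdot/\tau)$, where

$$\zeta(x)=\psi(x)+\tau\int\psi(x-y)\,u(\tau|y|)\,dy.$$

The derivatives of $\zeta$ are bounded uniformly in $\tau\le\tau_0$, so $\lambda\in\mathcal H$ by Eq. (1). Eq. (10) now gives $r_n\ge c\tau^\beta$ for every $n$. Together with Eq. (13), this completes the lower bounds in Theorem 1.

Moving the window to $(0,\tau)\subset[0,1]$ and integrating Eq. (10) over it gives a worst-case MISE of at least $\frac18\int\varphi^2=c\tau^{2\beta+1}$. This completes the lower bound in Theorem 2.

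### 3.2. Estimators attaining the bounds

The estimators below use only short ISIs. Write $\lambda_0=\lambda(0)$.

We say that a function of $z\in(0,2]$ has an *expansion of order* $\alpha\ge0$ if it equals a polynomial of degree less than $\alpha$ with bounded coefficients, plus $O(z^\alpha)$. All bounds must be uniform in $\lambda\in\mathcal H$, $\tau\le\tau_0$ and $w\in[0,1]$. Order zero just means boundedness.

By Taylor's theorem, the functions $\lambda(-zw)$, $\lambda(z-zw)$ and $m$ in Eq. (7) have expansions of order $\beta$. The property is preserved by sums, products and integration over $w$. It is also preserved by composition with a function that is smooth on a compact interval containing all the values.

#### 3.2.1. Poisson, gamma and refractory neurons

For the gamma model, Eq. (7) reads $g_\lambda(z)=z^\kappa H(z)$ with

$$H(z)=\frac{\kappa^\kappa}{\Gamma(\kappa)}\int_0^1\lambda(-zw)\lambda(z-zw)\,m^{\kappa-1}e^{-\kappa zm}\,dw.$$

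For the refractory model, the same representation holds for $z>\tau$, with $\kappa=1$ and

$$H(z)=\int_0^1\lambda(-zw)\,a(z-zw)\,e^{A(\tau-zw)-A(z-zw)}\,dw.$$

We use this formula to define $H$ for all $z\ge0$. The function $a=\lambda/D$ has uniformly bounded Hölder norm of order $\beta$. In both models, therefore, $H$ has an expansion of order $\beta$.

Let $\Phi(x)$ be the value of $H(0)$ under the constant rate $x$. In the two models, respectively,

$$\Phi(x)=\frac{\kappa^\kappa x^{\kappa+1}}{\Gamma(\kappa)},\qquad\Phi(x)=\frac{x^2}{1-\tau x}\exp\frac{\tau x}{1-\tau x}.$$

Both satisfy $\Phi'\ge c$ on $[\lambda_-,\lambda_+]$. For the gamma model, $H(0)=\Phi(\lambda_0)$ exactly.

For the refractory model, $H(0)=\lambda_0^2e^{A(\tau)}/D(0)$. Put $\eta=\lambda-\lambda_0$ and $D_0=1-\tau\lambda_0$. On $[0,\tau]$ we have $D(t)-D_0=-\int_{t-\tau}^t\eta=O(\tau^2)$, so

$$\log\frac{H(0)}{\Phi(\lambda_0)}=-\log\frac{D(0)}{D_0}+\int_0^\tau\Big(a-\frac{\lambda_0}{D_0}\Big)=\frac1{D_0}\int_{-\tau}^\tau\eta+O(\tau^3)=O\big(\tau^{\min(\beta+1,3)}\big). \tag{20}$$

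The last step uses $\eta(t)+\eta(-t)=O(|t|^{\min(\beta,2)})$.

Let $W$ vanish outside $(\frac12,1]$ and be, on that interval, the polynomial of degree at most $k$ with

$$\int W(x)\,x^{\kappa+j}\,dx=\mathbf 1\{j=0\},\qquad j=0,\dots,k.$$

It exists because the matrix of this linear system is a positive definite Gram matrix. With $Z_i=Z_i(0)$, define

$$\hat H=\frac1{nh^{\kappa+1}}\sum_{i=1}^nW(Z_i/h),\qquad\hat\lambda=\Phi^{-1}(\hat H), \tag{21}$$

where $\hat H$ is clipped to $[\Phi(\lambda_-),\Phi(\lambda_+)]$ before inversion.

Set $\tau=0$ in the gamma model. For $2\tau\le h\le2$ and $h>0$,

$$E\hat H=\int W(x)\,x^\kappa H(hx)\,dx=H(0)+O(h^\beta),\qquad\operatorname{Var}\hat H\le\frac C{nh^{\kappa+1}}.$$

The choice $h=\max(n^{-1/(2\beta+1+\kappa)},2\tau)$, together with Eq. (20), gives

$$r_n\le C\big(n^{-\beta/(2\beta+1+\kappa)}+\tau^{\min(\beta,3)}\big).$$

This proves the upper bounds for these three models. Applying Eq. (21) at every $t$ proves the last assertion of Theorem 2.

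#### 3.2.2. Lognormal and inverse Gaussian distributions of ISIs

Here we apply Richardson extrapolation to the logarithm of the pdf.

*Expansion.* With $B$ as in Section 3.1.2, Eqs. (3) and (7) give

$$R(z):=\log\frac{g_\lambda(z)}{g_{\lambda_0}(z)}=\log\int_0^1e^{U(z,w)+B(z)V(z,w)}\,dw.$$

Here $V=\sigma^{-2}\log(m/\lambda_0)$ in the lognormal model and $V=\frac\kappa2(1/\lambda_0-1/m)$ in the inverse Gaussian model, and $U$ collects the remaining terms. Both $U$ and $V$ have expansions of order $\beta$ with zero constant term.

In the inverse Gaussian model, $BV=V/z$ has an expansion of order $\beta-1$, and hence so does $R$. Therefore

$$zR(z)=\sum_{j=1}^kc_jz^j+O(z^\beta). \tag{22}$$

In the lognormal model, for $z\le1/3$, the exponent is $\sum_{j=1}^k(u_j+v_jB(z))z^j+O(z^\beta B(z))$ with bounded coefficients. Expand the exponential and then the logarithm to degree $k+1$. The Taylor remainders, and all monomials $z^jB^l$ with $j\ge k+2$, are $O(z^{k+1})=O(z^\beta)$. Hence

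$$R(z)=\sum_{j=1}^{k+1}\sum_{l=0}^jc_{jl}\,z^jB(z)^l+O\big(z^\beta B(z)\big). \tag{23}$$

*Extrapolation.* Define finitely many weights $\pi_i$ by

$$\sum_{i\ge0}\pi_i\xi^i=\prod_{j=1}^{k+1}\Big(\frac{\xi-2^j}{1-2^j}\Big)^{j+1}.$$

Then $\sum_i\pi_i=1$, and $\sum_i\pi_i2^{ij}i^l=0$ for $1\le j\le k+1$ and $0\le l\le j$. Let $z_i=2^ih$. Put $\nu(z)=1$ in the lognormal model and $\nu(z)=z$ in the inverse Gaussian model, and define

$$T(g)=\sum_i\pi_i\,\nu(z_i)\log g(z_i).$$

The weights annihilate the sums in Eqs. (22) and (23). For small $h$, therefore,

$$|T(g_\lambda)-T(g_{\lambda_0})|\le Ch^\beta\,\nu(h)B(h). \tag{24}$$

For a constant rate $x$ we have $g_x(z)=x^2zf(xz)$. By Eq. (3), $\partial_xT(g_x)$ equals $B(h)/(\sigma^2x)+O(1)$ in the lognormal model and $\kappa/(2x^2)+O(h)$ in the inverse Gaussian model. For small $h$ it follows that

$$\partial_xT(g_x)\ge c\,\nu(h)B(h)\ge c,\qquad x\in[\lambda_-,\lambda_+]. \tag{25}$$

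*The estimator.* Let $N_i$ count the observations in $[z_i,z_i+\Delta]$, where $\Delta=h^{\beta+2}$, and let $P_i$ be the probability of this bin. Obtain $\hat T$ by replacing $g(z_i)$ with $N_i/(n\Delta)$ in $T(g)$. Let $\hat\lambda$ minimize $|T(g_x)-\hat T|$ over $x\in[\lambda_-,\lambda_+]$. If some $N_i=0$, set $\hat\lambda=1$.

Since $\lambda$ is Lipschitz and $|\ell'(y)|\le Cy^{-2}$ for $y\le\lambda_+$, Eq. (7) shows that $\log g_\lambda$ is $Ch^{-2}$-Lipschitz on $[h,1]$. Thus $\log(P_i/\Delta)=\log g_\lambda(z_i)+O(h^\beta)$. Eqs. (24) and (25) then give

$$|\hat\lambda-\lambda_0|\le Ch^\beta+C\sum_i\Big|\frac{N_i}{nP_i}-1\Big|$$

whenever every term in the sum is at most $1/2$. Otherwise the inequality holds because $\hat\lambda$ is bounded. Each term has second moment at most $1/(nP_i)$. Hence $r_n\le Ch^\beta$ as soon as $nP_i\ge ch^{-2\beta}$ for all $i$.

*Choice of $h$.* For small $h$, Eq. (7) gives

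$$nP_i\ge cnh^{\beta+3}\min_{\lambda_-h\le y\le1}f(y).$$

In the inverse Gaussian model take $h=\kappa/(\lambda_-\log n)$, so that the minimum is at least $cn^{-1/2}$. In the lognormal model take

$$h=\lambda_-^{-1}\exp\big(-\sigma\sqrt{2\log n}+(3\beta+3)\sigma^2\big).$$

The minimum is then at least $c\exp[-\log^2(\lambda_-h)/(2\sigma^2)]\ge cn^{-1}h^{-3\beta-3}$. In both cases $nP_i\ge ch^{-2\beta}$ for large $n$. This completes the proof of Theorem 1. ∎

## 4. Discussion and conclusions

The Poisson and gamma estimators of KK converge to $(1+C_V^2)/EZ(0)$. If $\lambda(t)>\lambda(0)=1$ for all $t\ne0$, time rescaling strictly shortens the instantaneous ISI, and this limit exceeds $\lambda(0)$. Their worst-case error over $\mathcal H$ therefore does not tend to zero. Theorem 1 shows how far they can be improved with the same data: Eq. (21) restores consistency, and no estimator has a better order.

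We conclude with the following observations.

i) In all five models, instantaneous estimators are asymptotically worse than kernel smoothing, Eq. (8), in the worst case over $\mathcal H$. For $\beta=2$ the kernel error is $O(n^{-2/5})$. The best instantaneous error is of order $n^{-1/3}$ for Poisson firing, $n^{-2/9}$ for gamma firing with $C_V=1/2$, and $(\log n)^{-2}$ for inverse Gaussian firing. By Theorem 2, the MISE advantage that KK observed in simulations with many trials cannot persist uniformly over smooth rates.

ii) Regular firing helps in the steady state, where the asymptotic error of the gamma estimator decreases as $C_V$ decreases. For time-varying rates the exponent becomes worse. Regular neurons rarely produce the short ISIs that, by Proposition 1, are needed to locate a rate change in time.

iii) With a refractory period, the distribution of $Z(t)$ does not determine $\lambda(t)$. Take $\tau=3$ ms. By Proposition 2, a neuron can fire at 3 Hz for 1.5 ms and then at 57 Hz for 1.5 ms, while at each of these times its instantaneous ISI has exactly the distribution of steady firing at 30 Hz.

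iv) The lower bounds concern estimators that use the ISI lengths at the observation time only. The whole path $t\mapsto Z(t)$ reveals the spike times. Hybrid methods that use instantaneous ISIs to set a kernel bandwidth, such as Eq. (57) of KK, are therefore not subject to these bounds.

v) We have determined orders of magnitude, not sharp constants, and our estimators require knowledge of $\beta$. For $\tau>0$, two gaps remain: the exact pointwise order when $\beta>3$, and the exact order of the MISE.
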